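# Tuning Semidefinite Relaxations of RLS Recovery: A Sharp Criterion for Matching Message Passing

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study semidefinite and sum-of-squares relaxations of regularized least squares recovery. The signal is real, with independent bounded samples from finitely many priors, and is measured in Gaussian noise by an orthogonally invariant matrix. We ask whether the penalties can be tuned such that the relaxed solution reproduces the estimate of Bayesian vector approximate message passing (VAMP). The answer is the sign of one number $\Gamma$, computed from the spectrum of the matrix and the sub-Gaussian constant of a scalar posterior. If $\Gamma>0$, the basic semidefinite relaxation succeeds with an explicit penalty. If $\Gamma<0$, every fixed level of the hierarchy fails for all blockwise penalties on uniformly bounded finite alphabets, even when they are tuned on the data. Whenever VAMP attains the minimum mean square error and $\Gamma\neq0$, this decides whether a tuned relaxation attains it too. For BPSK with a square i.i.d. Gaussian matrix, no fixed level does once the signal-to-noise ratio exceeds 6.

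## I. Introduction

A signal $x\in\mathbb R^N$ is observed through $A\in\mathbb R^{M\times N}$ as
$$y=Ax+\sigma z,\tag{1}$$
where $z$ is standard Gaussian and $\sigma>0$. Regularized Least Squares (RLS) recovery minimizes
$$f(v)=\sigma^{-2}\|y-Av\|^2+\sum_{n=1}^N u_{j(n)}(v_n).\tag{2}$$
The penalty is asymmetric, in that it depends on the block $j(n)$ of the sample. The usual regularization factor is absorbed into it. Bereyhi, Sedaghat and Müller [1] asked how an algorithm for (2) should be tuned, and proposed to minimize a replica prediction of its distortion. Behind this lies a more basic question: can a tractable form of RLS, tuned as well as possible, be optimal?

For convex penalties the answer is known. Particular cases, such as the box relaxation of BPSK, are analyzed in [2], [3], and optimal penalties were derived in [4]. Up to technical conditions, convex RLS attains the error of Bayesian message passing exactly when the prior, smoothed by the effective noise, is log-concave. This was shown in [5] for Gaussian matrices and in [6] for orthogonally invariant ones.

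The standard way past convexity is to keep a nonconvex penalty and relax the optimization. One obtains the semidefinite relaxation [7] and the increasingly tight levels of the Sum-of-Squares (SoS) hierarchy [8]. The SoS lower bounds in [9]–[11] concern optimal values of random quadratic programs over the hypercube. They do not address estimation or the choice of penalty. Semidefinite programs can also be designed to simulate message passing [12], but those programs are not relaxations of (2).

### Contributions

We determine, apart from a boundary case, when a tuned relaxation reproduces the estimate of Bayesian Vector Approximate Message Passing (VAMP) [13]. Under the assumptions of Section II, we show that (*i*) if an explicit number $\Gamma$ is positive, the basic semidefinite relaxation succeeds, and (*ii*) if $\Gamma$ is negative, no fixed level succeeds with any blockwise penalty on uniformly bounded finite alphabets. The gap in (*ii*) depends on neither the level nor the penalty.

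For BPSK with Gaussian matrices both cases occur. Tuned relaxations therefore pass the convex barrier of [5], but meet another barrier that message passing does not.

## II. Problem Formulation

Let $A$, $x$ and $z$ be independent and let $M/N\to\rho$. We assume that
$$H:=\sigma^{-2}A^{\mathsf T}A=O^{\mathsf T}\mathbf\Lambda O,$$
where $\mathbf\Lambda$ is diagonal and $O$ is an independent Haar orthogonal matrix. Almost surely, the empirical eigenvalue law converges to a compactly supported law $\mu$ that is not a point mass, and the extreme eigenvalues converge to the ends of its support. We write $\Lambda\sim\mu$ and $\bar\mu=\max\operatorname{supp}\mu$.

### A. Signal Model

The indices are divided into $J$ fixed blocks with positive limiting proportions. The samples are independent, and $x_n$ has law $p_{j(n)}$. Each $p_j$ has bounded support and is not a point mass.

*Example:* The priors $p_j=(1-\epsilon_j)\delta_0+\frac{\epsilon_j}2(\delta_{-1}+\delta_1)$ describe a signal whose sparsity changes from block to block.

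### B. Relaxations of Asymmetric RLS Recovery

A *tuning* consists of finite alphabets $\mathbb X_j\subset\mathbb R$ and arbitrary penalties $u_j:\mathbb X_j\to\mathbb R$. It may depend on $N$, $A$ and $y$.

The basic semidefinite relaxation, called *level* 0, optimizes over laws $\nu_n$ on $\mathbb X_{j(n)}$ and matrices $C\succeq0$ with $C_{nn}=\operatorname{Var}(\nu_n)$. Its estimate $\hat x$ is the vector of means of the $\nu_n$, and its cost is
$$\sigma^{-2}\|y-A\hat x\|^2+\operatorname{tr}(HC)+\sum_n\int u_{j(n)}\,d\nu_n.\tag{3}$$
This is a semidefinite program in $\nu$ and $C+\hat x\hat x^{\mathsf T}$.

At *level* $k\ge1$, the $\nu_n$ and $C$ must be the marginals and the covariance of a pseudo-expectation. This is a linear functional $\tilde{\mathbb E}$ on sums of functions of at most $2k$ coordinates. It satisfies $\tilde{\mathbb E}1=1$, and $\tilde{\mathbb E}g^2\ge0$ for every sum $g$ of functions of at most $k$ coordinates. The cost (3) then equals $\tilde{\mathbb E}f$.

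We address two questions: (a) When is there a tuning and a fixed level for which $\hat x$ matches Bayesian message passing? (b) Which tuning achieves this?

## III. Asymptotics via the Decoupled System

### A. The Message Passing Benchmark

In the decoupled system, $j$ is drawn with the block proportions, $X\sim p_j$, and $Y=X+\gamma^{-1/2}Z$ with $Z$ standard Gaussian. Let $\eta_\gamma$ and $V_\gamma$ be the mean and variance of $X$ given $(j,Y)$, and let $\operatorname{mmse}(\gamma)=\mathbb EV_\gamma$. Functions of $(j,Y)$ act on vectors entrywise, with $j=j(n)$.

For $a>-\min\operatorname{supp}\mu$, put $G(a)=\mathbb E(\Lambda+a)^{-1}$. The R-transform is given by $\mathrm R(-G(a))=1/G(a)-a$.

VAMP starts from the vector $r^0$ of prior means and $\alpha_0=1/\operatorname{mmse}(0)$. It iterates
$$
\begin{aligned}
\gamma_t&=1/G(\alpha_t)-\alpha_t,\qquad \alpha_{t+1}=1/\operatorname{mmse}(\gamma_t)-\gamma_t,\\
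\tilde x^t&=(H+\alpha_tI)^{-1}(\sigma^{-2}A^{\mathsf T}y+\alpha_tr^t),\\
Y^t&=\tilde x^t+\tfrac{\alpha_t}{\gamma_t}(\tilde x^t-r^t),\\
r^{t+1}&=\eta_{\gamma_t}(Y^t)+\tfrac{\gamma_t}{\alpha_{t+1}}\big(\eta_{\gamma_t}(Y^t)-Y^t\big).
\end{aligned}
$$
The derivatives of the two scalar maps are the squared coefficients of variation of $(\Lambda+\alpha_t)^{-1}$ and $V_{\gamma_t}$. Both are positive, and $0<\gamma_t\le\mathbb E\Lambda$. Hence $(\alpha_t,\gamma_t)$ increases strictly to a limit $(\alpha,\gamma)$.

From now on the decoupled system has this precision $\gamma$, and we drop the subscript. The limiting distortion of VAMP is $D_\star=\operatorname{mmse}(\gamma)=G(\alpha)$. At the limit of a strictly increasing orbit, the product of the two derivatives is at most one:
$$\operatorname{Var}\Big(\frac V{D_\star}\Big)\operatorname{Var}\Big(\frac1{D_\star(\Lambda+\alpha)}\Big)\le1.\tag{4}$$

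The benchmark estimate is $m=\eta(Y^T)$ for large $T$. We say that an assertion holds *w.h.p. with error* $o(1)$ if, for every $\epsilon>0$ and all large $T$, it holds with error $\epsilon$ with probability tending to one as $N\to\infty$. With $\psi=\gamma(Y-\eta)$, Appendix A shows that w.h.p.
$$\|\sigma^{-2}A^{\mathsf T}(y-Am)-\psi(Y^T)\|^2=o(N).\tag{5}$$

### B. The Criterion

Let $\varsigma^2(j,Y)$ be the sub-Gaussian constant of the scalar posterior, that is, the smallest number with
$$\mathbb E\big[e^{t(X-\eta)}\,\big|\,j,Y\big]\le e^{t^2\varsigma^2/2}\quad\text{for all }t\in\mathbb R.$$
It is at least $V$, and it is continuous in $Y$ because the priors are bounded.

For a bounded function $w$ of $(j,Y)$, let $\operatorname{edge}(w)$ be the lower end of the support of the free convolution $\mu\boxplus\operatorname{Law}(w)$. Define
$$w_\star=\varsigma^{-2}-\gamma,\qquad\Gamma=\lim_{L\to\infty}\operatorname{edge}(\min\{w_\star,L\}).$$
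These quantities are one-dimensional maximizations. Appendix A shows that
$$\operatorname{edge}(w)=\sup_b\big\{\mathrm R\big(-\mathbb E(w+b)^{-1}\big)-b\big\},\tag{6}$$
where $b>-\operatorname{ess\,inf}w$ ranges over the values at which the R-transform is defined. By monotone convergence, (6) with $w=w_\star$ gives $\Gamma$.

**Remark 1:** If $\varsigma^2$ is replaced by $V$, the choice $b=\gamma$ makes the expression in (6) zero. A negative $\Gamma$ is thus caused by the excess of the sub-Gaussian constant over the posterior variance.

## IV. Algorithmic Approaches

### A. Tuning Strategy and Its Limit

Consider the penalty
$$u_j^\star(v)=\min\big\{2\,\mathrm{KL}(\nu\|p_j)+\gamma\operatorname{Var}(\nu):\ \nu\text{ has mean }v\big\}.\tag{7}$$
Its scalar RLS estimator is the posterior mean, as in [15] and [4]. It is generally nonconvex.

**Theorem 1:** Consider the setting of Section II.

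(a) Suppose $\Gamma>0$. Take $u_j=u_j^\star$ and $\mathbb X_j=\{\eta(j,i/N):i\in\mathbb Z,\ |i|\le N^2\}$. Then w.h.p. every optimal solution of every level $k\ge0$ satisfies $\|\hat x-m\|^2+\operatorname{tr}C=o(N)$.

(b) Suppose $\Gamma<0$. There is $\Delta>0$ such that the following holds for all fixed $B$ and $k\ge0$, and all large $T$, with probability tending to one. For every tuning with alphabets in $[-B,B]$, every level-$k$ solution whose cost is within $\Delta N$ of the optimum satisfies $\|\hat x-m\|^2>\Delta N$.

**Corollary 1:** In case (a), $\mathbb E\|\hat x-x\|^2/N\to D_\star$. In case (b), suppose also that the Minimum Mean Square Error (MMSE) per sample tends to $D_\star$. Then every such solution chosen from the data has
$$\liminf_{N\to\infty}\frac1N\mathbb E\|\hat x-x\|^2\ge D_\star+\Delta.$$

*Proof:* The first claim holds because the vectors have bounded entries and the distortion of $m$ tends to $D_\star$. For the second, let $\bar x=\mathbb E[x|A,y]$. The excess of any estimator over the MMSE is its mean square distance from $\bar x$. Applied to $m$, this gives $\mathbb E\|m-\bar x\|^2=o(N)$. Applied to $\hat x$, together with Theorem 1(b), it gives the claim. ∎

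For $J=1$, the hypothesis on the MMSE is known for i.i.d. Gaussian matrices when the fixed point is unique [16], [17]. It is also known for orthogonally invariant matrices when the support of $\mu$ is sufficiently short [18].

### B. Four Lemmas

A *grid* is a partition of the range of $(j,Y)$ into finitely many cells $\ell$, each an interval of positive length within one block. Let $\pi_\ell$ be the probability of a cell and $I_\ell=\{n:(j(n),Y_n^T)\in\ell\}$. A *profile* $d$ is a nonnegative function that is constant on cells. Put
$$\Phi(d)=\sup\{-\mathbb E[wd]:\ w\text{ constant on cells},\ \operatorname{edge}(w)\ge0\}.$$
This will be the least cost of a covariance with variances $d$.

The function $\Phi$ is sublinear and satisfies $0\le\Phi(d)\le\bar\mu\,\mathbb Ed$. Being convex, finite and lower semicontinuous on an orthant, it is continuous [20, Thm. 10.2]. If a Markov matrix $K$ preserves $\pi$, then
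$$\Phi(Kd)\le\Phi(d).\tag{8}$$
Indeed, (6) and Jensen's inequality give $\operatorname{edge}(K^*w)\ge\operatorname{edge}(w)$ for the adjoint $K^*$ in $L^2(\pi)$.

The first lemma states that the dependence of $Y^T$ on $H$ creates no eigenvalue below the free edge. It drives both parts of the theorem.

**Lemma 1:** Let $w$ be bounded, and either continuous or constant on cells. Then w.h.p.
$$H+\operatorname{diag}w(Y^T)\succeq(\operatorname{edge}(w)-o(1))I.$$

By compactness, finitely many $w$ approximate $\Phi$ uniformly on profiles bounded by $B^2$. Hence w.h.p. every $C\succeq0$ with diagonal at most $B^2$ satisfies
$$\operatorname{tr}(HC)/N\ge\Phi(\bar d)-o(1),\tag{9}$$
where $\bar d_\ell$ is the average of $C_{nn}$ over $I_\ell$.

The next two lemmas show that (9) is attained at every fixed level. Let $\mathcal R(\kappa,\delta)$ be the set of symmetric matrices with unit diagonal, spectrum in $[1/\kappa,\kappa]$, and off-diagonal entries in $[-\delta,\delta]$.

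**Lemma 2:** Fix a grid, $B$ and $\epsilon>0$. There is $\kappa$ such that, for every $\delta>0$ and all large $T$, the following holds with probability tending to one. Every profile $d\le B^2$ admits $R\in\mathcal R(\kappa,\delta)$ with
$$\operatorname{tr}(HSRS)/N\le\Phi(d)+\epsilon,$$
where $S$ is diagonal with entries $\sqrt{d_\ell}$ on $I_\ell$.

**Lemma 3:** For all $k,\kappa,B$ and $\epsilon>0$ there is $\delta>0$ with the following property. Let $\nu_1,\dots,\nu_N$ be finitely supported laws on $[-B,B]$, let $S$ be the diagonal matrix of their standard deviations, and let $R\in\mathcal R(\kappa,\delta)$. Then some level-$k$ pseudo-expectation has marginals exactly $\nu_n$ and covariance within $\epsilon$ of $SRS$ in operator norm.

The last lemma finds a profitable exchange of marginals between cells. A *circulation* is a family $F_{\ell\ell'}\ge0$, $\ell\ne\ell'$, with equal inflow and outflow at every cell and no flow between blocks.

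**Lemma 4:** If $\Gamma<0$, there are a grid and a circulation with the following properties. The numbers $K_{\ell\ell'}=F_{\ell\ell'}/\pi_\ell$ extend to a Markov matrix with positive diagonal. The mean $\eta_\ell^+$ and variance $d_\ell^+$ of the mixture $\sum_{\ell'}K_{\ell\ell'}\operatorname{Law}(\eta\,|\,\ell')$ satisfy
$$\Theta:=-2\,\mathbb E[\psi(\eta^+-\eta)]+\bar\mu\,\mathbb E(\eta^+-\eta)^2+\Phi(d^+)<0.$$

The lemmas are proved in Appendices A–D.

### C. Proof of Theorem 1

Let $\mathcal I$ be the Legendre transform of the log-moment generating function of the scalar posterior. Rewriting the divergence in (7) relative to that posterior gives
$$u^\star(v)-u^\star(\eta)-2\psi(v-\eta)=2\mathcal I(v)-\gamma(v-\eta)^2.$$
By Legendre duality, $\varsigma^{-2}$ is the infimum of $2\mathcal I(v)/(v-\eta)^2$. Therefore
$$w_\star=\inf_{v\ne\eta}\frac{u^\star(v)-u^\star(\eta)-2\psi(v-\eta)}{(v-\eta)^2}.\tag{10}$$
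Here $v$ may be restricted to the range of $\eta(j,\cdot)$. On that range $u^\star$ is smooth, and its derivative at $\eta$ is $2\psi$.

*Part (a).* Choose $L$ such that $w=\min\{w_\star,L\}$ has positive edge, and let $W=\operatorname{diag}w(Y^T)$. For a feasible point, put $\Xi=C+(\hat x-m)(\hat x-m)^{\mathsf T}$. Expanding (3) around $m$ and using (5) and (10), we find that its cost is at least
$$f(m)+\operatorname{tr}[(H+W)\Xi]-o(\sqrt N)\sqrt{\operatorname{tr}\Xi}.$$
Rounding $Y^T$ to multiples of $1/N$ and applying $\eta$ gives a point of cost $f(m)+o(N)$ that is feasible at every level. By Lemma 1, an optimal solution thus has $\operatorname{tr}\Xi=o(N)$.

*Part (b).* Take the grid and circulation of Lemma 4. Suppose that $(\nu,C)$ is feasible at level 0 and $\|\hat x-m\|^2\le\Delta N$, with $\Delta\le1$. We construct a cheaper point that is feasible at level $k$.

Let $\bar\nu_\ell$ be the average of $\nu_n$ over $I_\ell$. Define $\hat K$ like $K$, with $|I_\ell|/N$ in place of $\pi_\ell$, so that $\hat K=K+o(1)$. Set
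$$\nu_n^+=\sum_{\ell'}\hat K_{\ell\ell'}\bar\nu_{\ell'},\qquad n\in I_\ell.$$
We compare the three terms of (3). The constants in $O(\cdot)$ do not depend on $B$, $k$ or the tuning.

Since $F$ is a circulation, the sum of the marginals over each block is unchanged. The penalty term is therefore *exactly* the same, whatever the $u_j$ are.

The mean of $\nu_n^+$ is $\eta_\ell^++O(\sqrt\Delta)+o(1)$. By (5), the first term of (3), divided by $N$, changes by at most
$$-2\,\mathbb E[\psi(\eta^+-\eta)]+\bar\mu\,\mathbb E(\eta^+-\eta)^2+O(\sqrt\Delta)+o(1).$$

The variance of $\nu_n^+$ is $(\hat K\bar d)_\ell+\hat d_\ell^+$, where $\hat d_\ell^+$ is the variance of the corresponding mixture of the numbers $\hat x_n$. Thus $\hat d^+=d^++O(\sqrt\Delta)+o(1)$. Lemmas 2 and 3 provide a level-$k$ point $(\nu^+,C^+)$ with
$$\frac{\operatorname{tr}(HC^+)}N\le\Phi(\hat K\bar d+\hat d^+)+o(1)\le\frac{\operatorname{tr}(HC)}N+\Phi(\hat d^+)+o(1).$$
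The second inequality uses sublinearity, continuity, (8) and (9).

In total, the cost per sample changes by at most $\Theta+o(1)$ plus a term that vanishes with $\Delta$. For small $\Delta$ this is less than $-\Delta$. Hence $(\nu,C)$ is not within $\Delta N$ of the level-$k$ optimum. ∎

## V. Example of BPSK Recovery

Let $x_n=\pm1$ be equiprobable and let $A$ have i.i.d. $\mathcal N(0,1/M)$ entries. Then $\mathrm R(-\chi)=(\sigma^2+\chi/\rho)^{-1}$, and
$$1/\gamma=\sigma^2+\operatorname{mmse}(\gamma)/\rho.\tag{11}$$
The penalty (7) lives on the box $[-1,1]$ and reads
$$u^\star(v)=(1+v)\log(1+v)+(1-v)\log(1-v)+\gamma(1-v^2).$$
It is convex only for $\gamma\le1$, which is the log-concavity condition of [5].

Put $h=\gamma Y$. The Kearns–Saul inequality [21] states that $\varsigma^2\le\tanh(h)/h$, and the choice $t=-2h$ shows equality. Hence $w_\star=h\coth h-\gamma$.

**Corollary 2:** Let $\rho\ge3/4$. Then the MMSE per sample tends to $D_\star$. Moreover:

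(a) If $\sigma^{-2}>2\rho(2\rho+1)/(2\rho-1)$, then $\Gamma<0$.

(b) If $\sigma\to0$ and $\rho\sigma^2\to r\in(0,\infty)$, then $\Gamma\to1-1/r$.

*Proof:* The density of $h$ is at most $(2\pi\gamma)^{-1/2}e^{-\gamma/2}\cosh h$. The derivative of the mmse with respect to $1/\gamma$ is therefore
$$\gamma^2\,\mathbb E\cosh^{-4}h\le\sqrt{\pi/8}\,\gamma^{3/2}e^{-\gamma/2}<3/4.$$
So (11) has a unique solution, and [16], [17] apply.

Since $\mathbb E[h\tanh h]=\mathbb E[hX]=\gamma$, we have $\mathbb Ew_\star=\mathbb E[2h/\sinh2h]\le1$. Jensen's inequality in (6) gives
$$\Gamma\le\max_{b\ge\gamma-1}\Big\{\Big(\sigma^2+\frac1{\rho(b+1)}\Big)^{-1}-b\Big\}.\tag{12}$$
The maximum is negative if $(\gamma-1)(\sigma^2+1/(\rho\gamma))>1$. By (11), this is the condition $(\gamma-1)(1-\gamma D_\star)>\rho$. Clipping $Y$ to $[-1,1]$ shows that $\gamma D_\star\le1/2$. Hence $\gamma>1+2\rho$ suffices, while (11) gives $\gamma\sigma^2\ge1-1/(2\rho)$. This proves (a).

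In the regime of (b), $D_\star$ is exponentially small in $\gamma$, so $\gamma=\sigma^{-2}+o(1)$. The function in (12) is eventually decreasing, and its value at $b=\gamma-1$ tends to $1-1/r$.

Conversely, fix $\beta<1$ and take $b=\gamma-\beta$. Then $\mathbb E(w_\star+b)^{-1}=(1+o(1))\sigma^2$. This lies in the range of $G$, because the support of $\mu$ has length $4/(\sigma^2\sqrt\rho)$. Thus (6) gives $\Gamma\ge\beta-1/r+o(1)$. Let $\beta\uparrow1$. ∎

For a square system with $\sigma^{-2}>6$, VAMP therefore attains the MMSE, while every fixed level misses it for every tuning on uniformly bounded alphabets. For tall systems the transition occurs at $\sigma^{-2}\approx\rho$. Convex penalties lose optimality already at $\sigma^{-2}\approx1$.

## VI. Conclusions

For real signals with bounded block priors, the sign of $\Gamma$ decides whether a relaxation of RLS can be tuned to reproduce Bayesian VAMP. If it is positive, level 0 suffices. If it is negative, no fixed level helps on uniformly bounded alphabets. The converse concerns the soft estimate $\hat x$ and does not cover further processing of it. The case $\Gamma=0$, levels growing with $N$, and complex signals remain open.

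## Appendix A: Proof of Lemma 1

Conditioning on message passing iterates to bound a Hessian follows the idea of [19].

*Free probability.* Realize an operator $\mathsf H$ with law $\mu$ and the bounded functions of $(j,Y)$ as free elements acting on $L^2(\tau)$, where $\tau$ is the trace. Then $\operatorname{edge}(w)=\min\operatorname{spec}(\mathsf H+w)$. We use three facts.

(F1) If $\mathsf p,\mathsf q$ are free, positive and invertible, with $\tau(\mathsf p^{-1}),\tau(\mathsf q^{-1})\le1$, then $\mathsf p+\mathsf q\ge1$; compare [22]. To see this, let $\Pi_{\mathsf p}$ project onto the span of 1 and the reduced words not beginning in the algebra of $\mathsf p$. Then $\Pi_{\mathsf p}\mathsf p^{-1}\Pi_{\mathsf p}\le\Pi_{\mathsf p}$, so $\mathsf p\ge\Pi_{\mathsf p}$. Likewise $\mathsf q\ge\Pi_{\mathsf q}$, and $\Pi_{\mathsf p}+\Pi_{\mathsf q}\ge1$.

(F2) Let $\zeta<\operatorname{edge}(w)$ and $\chi=\tau((\mathsf H+w-\zeta)^{-1})$. By subordination [23], extended to real $\zeta$ by continuity, the conditional expectations of this resolvent onto the two algebras are $(\mathsf H+a)^{-1}$ and $(w+b)^{-1}$. Both are bounded and positive with trace $\chi$, and $\zeta=1/\chi-a-b$. Writing out $d\zeta/d\chi>0$ gives
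$$\operatorname{Var}\Big(\frac1{\chi(w+b)}\Big)\operatorname{Var}\Big(\frac1{\chi(\Lambda+a)}\Big)<1.\tag{13}$$

(F3) Let deterministic symmetric matrices $P_N,Q_N$ have eigenvalues in fixed finite sets, each value with positive limiting frequency. For Haar $O$, the extreme eigenvalues of $P_N+O^{\mathsf T}Q_NO$ converge to the edges of the free convolution [24].

Facts (F1) and (F2) give the two inequalities in (6).

*State evolution.* Put $q^t=r^t-x$, $g^t=Y^t-x$ and $e^t=\tilde x^t-x$. For a standard Gaussian $z'$ independent of $(O,\mathbf\Lambda,x)$,
$$e^t=G(\alpha_t)(\gamma_tg^t+\alpha_tq^t),\qquad Oe^t=(\mathbf\Lambda+\alpha_t)^{-1}(\mathbf\Lambda^{1/2}z'+\alpha_tOq^t).\tag{14}$$
We use the following results of [13].

- The rows of $(j,x,g^0,\dots,g^T)$ converge empirically, with second moments. In the limit, the $g^t$ are jointly Gaussian, centered and independent of $(j,X)$.
- The same holds for $(\mathbf\Lambda,z',Oq^0,\dots,Oq^T)$, with the $Oq^t$ Gaussian and independent of $(\Lambda,z')$.
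- Given $x,z',\mathbf\Lambda$ and all $q^t,g^t,Oq^t,Og^t$ for $t\le T$, the matrix $O$ is Haar subject to its values on $\mathcal U=\operatorname{span}\{q^t,g^t:t\le T\}$.

The limiting normalized inner products are, as in [14],
$$\langle g^s,q^t\rangle=0,\qquad\langle g^s,g^t\rangle=1/\gamma_{\max(s,t)},\qquad\langle q^s,q^t\rangle=1/\alpha_{\max(s,t)}.\tag{15}$$
The first follows from Stein's lemma. The others follow by induction. Assume the third up to time $t$. By (14), given $\Lambda$, the variable $Oe^t$ has covariance $(\Lambda+\alpha_t)^{-1}$ with $Oq^s$ and $Oe^s$ for $s\le t$, and hence with their affine combination $Og^s$. This gives the second identity up to time $t$.

It follows that $Y^t$ is sufficient for $Y^0,\dots,Y^t$. So the error $\eta_{\gamma_t}(Y^t)-x=\operatorname{mmse}(\gamma_t)(\gamma_tg^t+\alpha_{t+1}q^{t+1})$ has inner product $\operatorname{mmse}(\gamma_t)$ with every $q^s$, $s\le t+1$. This gives the third identity up to time $t+1$.

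By (15), the limiting Gram matrix is nonsingular and $\|\tilde x^T-m\|^2=o(N)$. Equation (5) now follows from the exact identity $\sigma^{-2}A^{\mathsf T}(y-A\tilde x^T)=\gamma_T(Y^T-\tilde x^T)$.

*Splitting the matrix.* Fix $\zeta<\operatorname{edge}(w)$ and take $a,b,\chi$ from (F2). Put $P=\chi(\operatorname{diag}w(Y^T)+b)$ and $Q=\chi(H+a)$. It suffices to prove $P+Q\succeq(1-o(1))I$.

Let the columns of $U$ be an orthonormal basis of $\mathcal U$, and set $P_0=U(U^{\mathsf T}P^{-1}U)^{-1}U^{\mathsf T}$. Then $P-P_0\succeq0$. Minimizing this quadratic form over the component in $\mathcal U$ leaves a form $P_\perp\succeq0$ on $\mathcal U^\perp$. We have $P\succeq P_0+P_\perp$, and $P-P_\perp$ has bounded rank. Define $Q_0$ and $Q_\perp$ likewise.

*The complement of $\mathcal U$.* Conditionally, $Q_\perp$ is a Haar rotation of a fixed matrix on $\mathcal U^\perp$, and $P_\perp$ is fixed. Add $\delta I$ to each. Lower a small fraction of their smallest eigenvalues to $\delta$, and round the others down to finitely many quantiles. If the fraction and the rounding are fine enough, the limiting normalized traces of the inverses do not exceed those of $P^{-1}$ and $Q^{-1}$, which are $1+o(1)$. Applying (F3) and (F1), and letting $\delta\downarrow0$, gives $P_\perp+Q_\perp\succeq1-o(1)$ on $\mathcal U^\perp$.

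*The space $\mathcal U$.* By (15), $\mathcal U$ is the asymptotically orthogonal sum of
$$\operatorname{span}\{g^t-g^T\},\qquad\operatorname{span}\{q^t-q^T\},\qquad\mathbb Re^T,\qquad\mathbb R(e^T-q^T).$$
Decompose a unit vector $\xi\in\mathcal U$ accordingly as $\xi_1+\xi_2+\xi_3+\xi_4$.

In the limit, the $g^t-g^T$ are independent of $(j,X,Y^T)$. Also, $e^T$ is close to $m-x$. Thus, up to $o(1)$, the vectors $\xi_1,\xi_3$ are orthogonal for the form $P^{-1}$. Their squared lengths in that form are $\|\xi_1\|^2$ and $\beta_P\|\xi_3\|^2$, where
$$\beta_P=\mathbb E\frac{V/D_\star}{\chi(w+b)}.$$

Similarly, the $O(q^t-q^T)$ are independent of $(\Lambda,z',Oq^T)$ in the limit. Given $\Lambda$, the variables $Oe^T$ and $O(e^T-q^T)$ are uncorrelated, with variances $(\Lambda+\alpha_T)^{-1}$ and $\alpha_T^{-1}-(\Lambda+\alpha_T)^{-1}$. The latter increases in $\Lambda$, while $(\Lambda+a)^{-1}$ decreases. Hence, up to $o(1)$, the vectors $\xi_2,\xi_3,\xi_4$ are orthogonal for $Q^{-1}$. Their squared lengths are $\|\xi_2\|^2$, $\beta_Q\|\xi_3\|^2$ and at most $\|\xi_4\|^2$, where
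$$\beta_Q=\mathbb E\frac1{D_\star(\Lambda+\alpha)\,\chi(\Lambda+a)}.$$

For every $v\in\mathcal U$ we have $\xi^{\mathsf T}P_0\xi\ge2\xi^{\mathsf T}v-v^{\mathsf T}P^{-1}v$, and similarly for $Q$. Take $v=\xi_1+\xi_3/\beta_P$ for $P$ and $v=\xi_2+\xi_4+\xi_3/\beta_Q$ for $Q$. This yields
$$\xi^{\mathsf T}(P_0+Q_0)\xi\ge1+(\beta_P^{-1}+\beta_Q^{-1}-1)\|\xi_3\|^2-o(1).$$
Finally, $\beta_P-1$ and $\beta_Q-1$ are covariances of the variables in (4) with those in (13). By Cauchy–Schwarz, $(\beta_P-1)(\beta_Q-1)\le1$. This is equivalent to $\beta_P^{-1}+\beta_Q^{-1}\ge1$. ∎

## Appendix B: Proof of Lemma 2

Since $R$ has unit diagonal, $\|H^{1/2}SR^{1/2}\|_F$ is $\|H\|^{1/2}$-Lipschitz in $S$ for the Frobenius norm. By continuity of $\Phi$, it therefore suffices to treat one profile $d$. We may also replace $(I_\ell)$ by a partition with prescribed sizes $\pi_\ell N+O(1)$.

Let $\Pi_\ell$ be the indicator of cell $\ell$ in the free model. Consider the convex cone of vectors
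$$\big((\tau(\Pi_\ell c))_\ell,\ \tau(\mathsf Hc)+t\big),$$
where $t\ge0$ and $c$ is a sum of Hermitian squares of real polynomials in $\mathsf H$ and the $\Pi_\ell$. A linear functional $(w,\beta)$ that is nonnegative on this cone has $\beta\ge0$ and $\beta\mathsf H+w\ge0$. Hence $\mathbb E[wd]+\beta\Phi(d)\ge0$. By separation, $((\pi_\ell d_\ell)_\ell,\Phi(d))$ lies in the closure of the cone. Choose $c$ that approximates this point, and add a small multiple of the identity.

For a deterministic partition, evaluate $c$ at $H$ and the coordinate projections. The resulting matrix has spectrum bounded away from zero and infinity, and the relevant traces converge by asymptotic freeness [24]. Its law is invariant under orthogonal conjugations within the parts. By concentration on the sphere, its off-diagonal entries tend uniformly to zero, and its diagonal entries tend uniformly to their part averages. Normalizing the diagonal gives the required $R$, with $\kappa$ independent of $\delta$.

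To pass to a data-dependent partition, consider
$$\min_{R\in\mathcal R(\kappa,\delta)}\|\mathbf\Lambda^{1/2}OSR^{1/2}\|_F.$$
This is a Lipschitz function of $O$ with a constant independent of $N$, and it is unchanged by flipping the sign of a row. By concentration on $SO(N)$ [25, Sec. 4.4], it exceeds its median by $\epsilon'\sqrt N$ with probability at most $e^{-c'N^2}$, where $c'>0$ depends on $\epsilon'$. A union bound over the exponentially many partitions completes the proof. ∎

## Appendix C: Proof of Lemma 3

The construction builds on Kunisky's sums over forests [10]. We use their generating function, allow general marginals, and add a quartic correction. Notation in this appendix is local.

Cut each $\nu_i$ into $q$ consecutive slices of mass $1/q$, splitting atoms if needed. The average variance within slices is at most $B^2/q$. Let $\phi_i:\{1,\dots,q\}\to\mathbb R^{q-1}$ list an orthonormal basis of centered functions under the uniform law. Choose it such that the centered slice mean is a nonnegative multiple of $\phi_{i1}$.

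It suffices to construct a level-$k$ pseudo-expectation on the labels with $\tilde{\mathbb E}\phi_i=0$ and $\tilde{\mathbb E}\phi_{i1}\phi_{j1}=R_{ij}$. Independent sampling within slices then proves the lemma for large $q$.

Let $\Omega=R-I$ act on $(\mathbb R^{q-1})^N$ through the first coordinates, and put $\Sigma=I+\Omega$. Constants below depend only on $k,q,\kappa$.

*Step 1: Norm rules.* We use formal series, truncated at degree $4k$, in $s,t\in(\mathbb R^{q-1})^N$ and in a vector $r$ supported on a set $\mathcal S$ of at most $k$ sites. Each homogeneous part of a coefficient of $r$ can be written as $\langle s^{\otimes a},Ft^{\otimes b}\rangle$. A series is *bounded* if these matrices can be chosen with norm $O(1)$, and *small* if with norm $O(\delta)$. Products of series correspond to Kronecker products.

A family $(F_i)$ is a *row* if the matrices placed side by side have norm $O(1)$. It is a *column* if the stacked matrices do. Thus $(s_i)$ is a row, $(t_i)$ is a column, and $(r_i)$ is both. A family is *summable* if it is a sum of $O(1)$ sitewise products of a row and a column. The family $(r_i)$ is summable. Block matrix multiplication gives three rules.

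1. Sitewise multiplication by uniformly bounded series preserves each class. In particular, summable families are both rows and columns. Matrices of bounded norm, acting on the index $i$, preserve rows and columns.
2. If $(F_i)$ is summable and the $U_i$ are uniformly bounded (small), then $\sum_iF_iU_i$ is bounded (small). Indeed, each term factors as a row times a block diagonal matrix times a column.
3. A matrix whose rows have Euclidean norm $O(\delta)$ maps row and column families to uniformly small families.

*Step 2: Cumulants.* Let $\omega_i(h)=\log\mathbb Ee^{h\cdot\phi_i}$, and let $n(h)=\nabla\omega(h)-h$ sitewise. The series $n$ begins in degree two. Solve, degree by degree,
$$h=s+\Omega y,\qquad y=s+n(h),$$
and put $m=\Sigma y=\nabla\omega(h)$. By induction, $h,y,m$ are rows. Primes denote the same series in $t$, which are columns. Define
$$W(s)=\sum_i\omega_i(h_i)-\tfrac12y^{\mathsf T}\Omega\Sigma y+\tfrac14\sum_{i,j}\Omega_{ij}^2m_{i1}^2m_{j1}^2.$$
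Its lowest term is $\frac12s^{\mathsf T}\Sigma s$. With $\lambda(a)=\log(1+a)-a$, define the bounded series
$$\mathcal K(s,t)=\exp\Big(y^{\mathsf T}\Sigma y'+\sum_i\lambda(m_i\cdot m_i')+\tfrac12\sum_{i,j}\Omega_{ij}^2m_{i1}^2m_{j1}'^2\Big).$$
We claim that
$$W(s+t+r)-W(s)-W(t)=\log\mathcal K+\sum_{i\in\mathcal S}\big[\omega_i(h_i+h_i'+r_i)-\omega_i(h_i+h_i')\big]+\text{small}.\tag{16}$$

Write $y(s+t+r)=y+y'+\theta$, $\zeta=\Omega\theta$ and $h^0=h+h'+r$. Then
$$\theta=r+n(h^0+\zeta)-n(h)-n(h').$$
Every nonlinear monomial on the right has a row factor and another, column factor. By induction on the degree, $\theta$ is summable and $\zeta$ is both a row and a column. Rule 2 shows that $\zeta$ is uniformly small.

The first two terms of $W$ contribute to the left side of (16) the amount
$$\sum_i[\omega_i(h_i^0)-\omega_i(h_i)-\omega_i(h_i')]+y^{\mathsf T}\Sigma y'-m\cdot m'+\zeta\cdot\Big(\int_0^1\nabla\omega(h^0+a\zeta)\,da-m-m'-\frac{\theta+\zeta}2\Big).$$
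The last parenthesis is summable, so the last term is small. Moreover, $e^{h_i\cdot\phi_i-\omega_i(h_i)}=1+m_i\cdot\phi_i$, which gives
$$\omega_i(h_i+h_i')-\omega_i(h_i)-\omega_i(h_i')=\log(1+m_i\cdot m_i').$$

For the third term of $W$, note that $m_{i1}(s+t+r)^2-m_{i1}^2-m_{i1}'^2$ is summable. The matrix $(\Omega_{ij}^2)$ has bounded norm and rows of norm $O(\delta)$. By rules 2 and 3, this term contributes the last sum in $\log\mathcal K$ plus a small series. This proves (16).

*Step 3: Moments.* Define a functional $\hat{\mathbb E}$ on polynomials in indeterminates $\xi$ by $\hat{\mathbb E}e^{s\cdot\xi}=e^{W(s)}$. Call a monomial *reduced* if it contains at most one variable from each site. Reduced monomials in $\phi$ form a basis of the functions of the labels. Define $\tilde{\mathbb E}$ on this basis by the corresponding values of $\hat{\mathbb E}$. The first two moments are then as required.

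Work modulo non-reduced monomials in $s$ or in $t$, and modulo degrees above $k$ in either. The moment matrix is the coefficient matrix of
$$\mathcal M(s,t)=\tilde{\mathbb E}\prod_i(1+s_i\cdot\phi_i)(1+t_i\cdot\phi_i).$$
Write $\phi_i\phi_i^{\mathsf T}=L_i(\phi_i)$ with $L_i$ affine, and put $P_i(\xi_i)=L_i(\xi_i)-\xi_i\xi_i^{\mathsf T}$. Then
$$\mathcal M=\hat{\mathbb E}\Big[e^{(s+t)\cdot\xi}\prod_i\big(1+s_i^{\mathsf T}P_i(\xi_i)t_i\big)\Big].$$

Expand the product over sets $\mathcal S$. Each term is obtained by applying the operators $P_i(\partial_{r_i})$ to $e^{W(s+t+r)}$ at $r=0$. For $\mathcal S\ne\emptyset$, the main term of (16) contributes zero, because $P_i(\phi_i)=0$. The remainders add up to a small series by rule 2, indexed now by $\mathcal S$. Therefore
$$\mathcal M=e^{W(s)}\big(\mathcal K+\text{small}\big)e^{W(t)}.\tag{17}$$
The outer factors act on the coefficient matrix as a congruence. It remains to bound the coefficient matrix of $\mathcal K$ below by a positive constant.

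*Step 4: A Gram representation.* Let $z$ be a circular complex Gaussian vector with covariance $\Sigma$, and put
$$\Psi(s;z)=\exp\Big(y\cdot z+\sum_i\lambda(m_i\cdot z_i)\Big).$$
We claim that
$$\mathbb E[\Psi(s;z)\Psi(t;\bar z)]=\mathcal K+\text{small}.\tag{18}$$
By a Gaussian shift, the left side is $e^{y^{\mathsf T}\Sigma y'}$ times the value at $z=\bar z=0$ of $\exp(\partial_z^{\mathsf T}\Omega\partial_{\bar z})\exp\sum_if_i$, where
$$e^{f_i}=e^{\partial_{z_i}\cdot\partial_{\bar z_i}}\exp\big[\lambda(m_i\cdot(z_i+m_i'))+\lambda(m_i'\cdot(\bar z_i+m_i))\big].$$
By Wick's theorem, the logarithm of this value is a sum over $O(1)$ connected multigraphs. Vertices carry monomials of the $f_i$ and are summed over sites. Each edge joins a $z$ to a $\bar z$ and carries an entry of $\Omega$. Loops vanish, since $\Omega_{ii}=0$. Single vertices give $\sum_i\lambda(m_i\cdot m_i')$.

Call a vertex *left* if its monomial is free of $m'$, and *right* if it is free of $m$. A left monomial comes from $\lambda(m_i\cdot z_i)$. So a left vertex has degree at least two and no left neighbor. The same holds for right vertices.

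Consider a graph with $e\ge1$ edges, $a$ left vertices and $b$ right vertices. As a series in $(m,m')$, it is represented by a matrix whose rows are indexed by the sites of the non-right vertices, and whose columns by those of the non-left vertices. Apply Cauchy–Schwarz to two edges at each right vertex, and bound the other edges by $\delta$. The absolute row sums are then $O(\delta^{e-2b})$. Likewise, the column sums are $O(\delta^{e-2a})$. By Schur's test, the norm is $O(\delta)$ unless $e=2a=2b$. In that case the graph is an alternating cycle.

The cycle with $a=1$ gives exactly the last sum in $\log\mathcal K$. For $a\ge2$, the matrix is $F_{\mathbf i\mathbf j}=\prod_c\Omega_{i_cj_c}\Omega_{i_{c+1}j_c}$, with $c$ taken modulo $a$. Then
$$(FF^{\mathsf T})_{\mathbf i\mathbf i'}=\prod_cN^{(c)}_{i_c'i_{c+1}'},\qquad N^{(c)}=\Omega\operatorname{diag}_j(\Omega_{i_cj}\Omega_{i_{c+1}j})\,\Omega.$$
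Each $N^{(c)}$ has Frobenius norm $O(\delta)$. The absolute row sums of $FF^{\mathsf T}$ are thus $O(\delta^a)$, and $\|F\|=O(\delta)$.

Substituting the row $m(s)$ and the column $m'(t)$ preserves smallness. This proves (18).

*Step 5: Strict positivity.* Let $c$ be a linear functional on series in $s$, supported on reduced monomials of degree at most $k$. Since $\Sigma\succeq I/\kappa$, the quantity $\mathbb E|c(\Psi(\cdot\,;z))|^2$ is at least $\kappa^{-k}$ times the sum of the squared coefficients in $z$. The coefficient of a reduced monomial $z^\beta$ is $c(y^\beta)$.

Now $y=s+\text{higher terms}$, and $y$ is a row. Hence the map $c\mapsto(c(y^\beta))_\beta$ is unitriangular in the degree, with bounded blocks. Its inverse is bounded. The coefficient matrix of the left side of (18) is therefore bounded below by a positive constant. For small $\delta$, (17) and (18) show that the moment matrix is positive definite. ∎

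## Appendix D: Proof of Lemma 4

We work in the free model of Appendix A. For every $L$ there is a unit vector $\xi$ with $\langle\xi,(\mathsf H+\min\{w_\star,L\})\xi\rangle\le\Gamma/2$. Since $\mathsf H\ge0$ and $w_\star\ge-\gamma$, its component on $\{w_\star>L\}$ has squared norm at most $\gamma/L$. Take $L$ large, remove this component, and then restrict to a large bounded range of $Y$. We obtain $\xi$, supported on that range, with
$$\|\xi\|\le1,\qquad\langle\xi,(\mathsf H+w_\star)\xi\rangle=-2c<0.$$

In each block, use cells of length $h$ covering $[-1/h,1/h]$ and two tail cells. Let $\eta_\ell,\psi_\ell$ be the cell averages, and put
$$\mathcal B_{\ell\ell'}=u^\star(\eta_{\ell'})-u^\star(\eta_\ell)-2\psi_\ell(\eta_{\ell'}-\eta_\ell).$$
By (10), continuity and compactness, for small $h$ every cell $\ell$ meeting the support of $\xi$ has a target cell $\ell^*$ in its block with
$$\mathcal B_{\ell\ell^*}\le\big(\inf\nolimits_\ell w_\star+c\big)(\eta_{\ell^*}-\eta_\ell)^2.$$
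The targets lie in a bounded range and $|\eta_{\ell^*}-\eta_\ell|$ is bounded below, both uniformly in $h$.

For each such $\ell$, send the flow
$$h^{3/2}\,\|\Pi_\ell\xi\|^2/(\eta_{\ell^*}-\eta_\ell)^2$$
around the cycle that jumps from $\ell$ to $\ell^*$ and returns through adjacent cells. Let $F$ be the sum of these cycles. Their weights add up to $O(h^{3/2})$, and the visited cells have probability of order $h$. So $K$ leaves each cell with probability $O(h^{1/2})$ and has positive diagonal. We estimate the three terms of $\Theta$.

*First term.* The functions $\eta$ and $\psi$ are Lipschitz in $Y$, and the tail cells have negligible mass. Replacing $\eta$ by its cell averages thus changes the first term by $O(h^2)$. Around each cycle the increments of $u^\star$ sum to zero, so the first term equals $\sum F_{\ell\ell'}\mathcal B_{\ell\ell'}+O(h^2)$. A return path has $O(1/h)$ steps, each with $\mathcal B_{\ell\ell'}=O(h^2)$. The first term is therefore at most
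$$h^{3/2}\big(\langle\xi,w_\star\xi\rangle+c\big)+O(h^2).$$

*Second term.* Put $b_\ell=\sum_{\ell'}K_{\ell\ell'}(\eta_{\ell'}-\eta_\ell)^2$. Then $\mathbb Eb=h^{3/2}\|\xi\|^2+O(h^{5/2})$. By Cauchy–Schwarz, $(\eta_\ell^+-\eta_\ell)^2\le O(h^{1/2})\,b_\ell$. Hence the second term is $O(h^2)$.

*Third term.* Let $d_\ell^\xi=\|\Pi_\ell\xi\|^2/\pi_\ell$. The preceding estimates give
$$d^+\ge(1-O(h^{1/2}))\,h^{3/2}d^\xi,\qquad\mathbb Ed^+=h^{3/2}\,\mathbb Ed^\xi+O(h^2).$$
By sublinearity, $\Phi(d^+)\le h^{3/2}\Phi(d^\xi)+O(h^2)$. If $w$ is constant on cells and $\operatorname{edge}(w)\ge0$, then $-\mathbb E[wd^\xi]=-\langle\xi,w\xi\rangle\le\langle\xi,\mathsf H\xi\rangle$. Thus $\Phi(d^\xi)\le\langle\xi,\mathsf H\xi\rangle$.

Adding the three terms gives $\Theta\le-ch^{3/2}+O(h^2)$, which is negative for small $h$. ∎
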